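# Optimality conditions for MPECs without star-shapedness: sharp Hölder and Sobolev exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gadhi and Ohda stated a multiplier rule for mathematical programs with equilibrium constraints whose objective has a compact directional upper semi-regular convexificator. They require a locally star-shaped feasible set, which rules out even a parabola. We keep their assumption on the convexificator and use Baire's theorem to reach curved feasible sets. Let the convexificator be valid in all directions. For $C^{1,\beta}$ constraints in $\mathbb R^n$ satisfying the MPEC Abadie condition, a local solution is M-stationary if the objective is Hölder continuous with exponent greater than $1/(1+\beta)$, or is continuous and of class $W^{1,q}$ with $q\ge n(1+\beta)/\beta$. On a $C^2$ branch with $r$ equations satisfying the Mangasarian–Fromovitz condition, $q\ge n+r$ suffices for the multiplier rule of that branch. None of these three bounds can be relaxed. For general lower semicontinuous data, we show that the theorem of Gadhi and Ohda needs a correction, and we extend the corrected statement, keeping its closedness assumption.

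**Mathematics Subject Classification.** 90C30, 90C33, 90C46, 49J52.

**Keywords.** Directional convexificators, equilibrium constraints, Abadie condition, Baire category, non-Lipschitz objective.

## 1. Introduction

We consider the program

$$
(MPEC):\quad
\begin{cases}
\text{Minimize } f(x)\\
\text{s.t. } g(x)\le 0,\ \ h(x)=0,\\
\phantom{\text{s.t. }} G(x)\ge 0,\ \ H(x)\ge 0,\ \ G(x)^\top H(x)=0.
\end{cases}
$$

The maps $f,g,h,G,H$ are defined on $\mathbb R^n$ and take values in $\mathbb R,\mathbb R^m,\mathbb R^p,\mathbb R^l,\mathbb R^l$, with $l\ge1$. All their components are lower semicontinuous.

For smooth data, local solutions are M-stationary under the MPEC Abadie condition [5, 19], and Harder [11] gave an elementary proof under the weaker Guignard condition. In [1, 6, 15], stationarity conditions are expressed through convexificators, for locally Lipschitz objectives. For ordinary nonlinear programs, Ye [18] treated data that are differentiable at the solution or Lipschitz near it, and Luo [17] recently treated locally Lipschitz, tangentially convex data. Non-Lipschitz objectives are studied in [9, 10] by means of limiting subdifferentials, under qualification conditions that involve the objective.

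Directional convexificators were introduced by Dempe and Pilecka [3] for discontinuous functions. They have been applied to MPECs in [8, 16] and to switching constraints in [7]. A convexificator describes a function only along rays, with no uniformity in the direction. For a non-Lipschitz objective, something must therefore connect these rays with the feasible set. Following Kabgani and Soleimani-damaneh [13], Gadhi and Ohda ([8], Thm. 3.9) use local star-shapedness for this purpose, together with an Abadie condition and a closedness condition. Star-shapedness already fails for the constraint $x_2=x_1^2$.

Our aim is to remove this hypothesis. As in [8], the objective always has a compact directional upper semi-regular convexificator. We prove the following.

- **General constraints.** Theorem 3.7 gives the conclusion of [8], under the same closedness condition, whenever the feasible set accumulates on a suitable cone, or close enough to it in relation to the modulus of continuity of $f$. No ray needs to meet the feasible set more than once away from the solution. The theorem of [8] is false as stated (Example 3.4), and Theorem 3.7 contains the version that its proof establishes.
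- **Abadie condition.** Suppose that the constraints have finite convexificators with remainders of order $\nu>1$, and that the cone of directions is polyhedral. Theorem 4.2 shows that an Abadie condition on one or several branches suffices for Hölder exponents $\alpha>1/\nu$ and Sobolev exponents $q\ge n\nu/(\nu-1)$. For $C^2$ constraints these bounds are $\alpha>1/2$ and $q\ge2n$. Both are sharp.
- **Mangasarian–Fromovitz condition.** On a $C^2$ branch satisfying this condition, Theorem 4.6 gives the bound $q\ge n+p+l$. This bound and the bound $\alpha>1/2$ are exact for *every* such branch whose equations have a nonzero second derivative in some linearized direction.

Under an error bound, the Hölder statement for smooth constraints would be elementary, since every linearized direction would have contact of order $\nu$ with the feasible set. The Abadie condition prescribes no such rate, and we replace it by a category argument. That argument is of a classical kind, familiar from the lemma of Croft and Kingman [2, 14]. The passage from branch multipliers to M-stationarity is due to Harder [11]. We know of no earlier statement of the exponents above.

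Section 2 collects the tools. Section 3 treats general constraints, Section 4 establishes the sharp exponents, and Section 5 concludes.

## 2. Preliminaries

For $S\subseteq\mathbb R^n$, we write $\operatorname{cl}S$, $\operatorname{conv}S$, $\operatorname{pos}S$ and $S^-$ for the closure, the convex hull, the generated convex cone and the negative polar cone. Cones contain the origin. The open ball with center $x$ and radius $\delta$ is $\mathbb B(x,\delta)$. For $\bar x\in S$, put

$$
\begin{aligned}
T(S,\bar x)&=\{d:\ \exists\, t_k\downarrow0,\ \exists\, d_k\to d,\ \ \bar x+t_kd_k\in S\},\\
W(S,\bar x)&=\{d:\ \exists\, t_k\downarrow0,\ \ \bar x+t_kd\in S\}.
\end{aligned}
$$

The set $S$ is locally star-shaped at $\bar x$ if, for each $x\in S$, it contains an initial part of the segment from $\bar x$ to $x$. In that case $T(S,\bar x)=\operatorname{cl}W(S,\bar x)$ [13].

The Dini derivatives $\varphi^-(\bar x,d)$ and $\varphi^+(\bar x,d)$ are the lower and upper limits of $(\varphi(\bar x+td)-\varphi(\bar x))/t$ as $t\downarrow0$.

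We fix a cone $\mathcal D\subseteq\mathbb R^n$. In [8] it consists of the directions along which the data are continuous at $\bar x$. Here any cone is allowed, and it need not be closed or convex unless we say so. Its regular normal cone at the origin is $N_{\mathcal D}(0)=\mathcal D^-$.

**Definition 2.1** ([3]). A nonempty closed set $C\subseteq\mathbb R^n$ is a *directional upper convexificator* of $\varphi$ at $\bar x$, written $\partial^u_{\mathcal D}\varphi(\bar x)$, if

$$
\varphi^-(\bar x,d)\le\sup_{\xi\in C}\langle\xi,d\rangle\qquad\forall d\in\mathcal D .
$$

If this holds with $\varphi^+$ in place of $\varphi^-$, then $C$ is a *directional upper semi-regular convexificator*, written $\partial^{us}_{\mathcal D}\varphi(\bar x)$.

We use four known results. The first is a form of the separation theorem (see [8], Lem. 2.12; the "only if" part is immediate).

**Lemma 2.2.** *Let $C$ be nonempty, compact and convex, and let $Q$ be a convex cone. Then $0\in C+\operatorname{cl}Q$ if and only if $\max_{\xi\in C}\langle\xi,d\rangle\ge0$ for all $d\in Q^-$.*

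**Lemma 2.3** (Hoffman [12]). *For each nonempty finite set $X\subseteq\mathbb R^n$ there is $\kappa>0$ such that*

$$
\operatorname{dist}(y,X^-)\le\kappa\max_{\xi\in X}\max\{0,\langle\xi,y\rangle\}\qquad\forall y\in\mathbb R^n .
$$

**Lemma 2.4** (Morrey; see [4], Sect. 4.5). *Let $n<q<\infty$. There is $c(n,q)$ such that, for every open ball $U$ of radius $\rho$ and every continuous $f\in W^{1,q}(U)$,*

$$
|f(x)-f(y)|\le c(n,q)\,\rho^{1-n/q}\,\|\nabla f\|_{L^q(U)}\qquad\forall x,y\in U .
$$

**Lemma 2.5** (Harder [11], Lem. 3.2). *Let $B$ be a finite set. For every partition $(B_1,B_2)$ of $B$, let a point $(\gamma,\eta)\in\mathbb R^B\times\mathbb R^B$ be given with $\gamma_i\ge0$ on $B_1$ and $\eta_i\ge0$ on $B_2$. Then some convex combination of these points satisfies*

$$
(\gamma_i>0\text{ and }\eta_i>0)\quad\text{or}\quad\gamma_i\eta_i=0\qquad\forall i\in B. \tag{1}
$$

The next lemma turns descent along each ray into uniform descent on a relatively open set of directions.

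**Lemma 2.6.** *Let $f$ be lower semicontinuous and let $Z$ be a closed cone. Let $O$ be a nonempty relatively open subset of $Z$ on which $f^+(\bar x,\cdot)<0$. Then there are $c>0$ and a nonempty set $O'\subseteq O$, relatively open in $Z$, such that*

$$
f(\bar x+td)\le f(\bar x)-ct\qquad\forall d\in O',\ \forall t\in(0,c]. \tag{2}
$$

*Proof.* The sets

$$
F_j=\{d:\ f(\bar x+td)\le f(\bar x)-t/j\ \text{ for all }t\in(0,1/j]\},\qquad j\ge1,
$$

are closed by lower semicontinuity, and they cover $O$. The set $O$ is open in the complete metric space $Z$, so it is a Baire space. Hence some $F_j\cap O$ has nonempty interior in $O$. Take this interior for $O'$ and put $c=1/j$. □

The last lemma is used to construct objectives.

**Lemma 2.7.** *Let $V$ be a neighborhood of a unit vector $d_0$ and let $\varepsilon>0$. There is a nonempty compact convex set whose support function $s$ satisfies*

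$$
s(d_0)<0,\qquad s\ge-\varepsilon\|\cdot\|,\qquad\{s<0\}\subseteq(0,\infty)V .
$$

*Proof.* Choose $M>0$ with $\mathbb B(d_0,1/M)\subseteq V$. The set $\{\varepsilon(w-d_0):w\perp d_0,\ \|w\|\le M\}$ has support function

$$
s(d)=\varepsilon\big(M\|d-\langle d,d_0\rangle d_0\|-\langle d,d_0\rangle\big).
$$

The first two properties are clear. If $s(d)<0$, then $\langle d,d_0\rangle>0$ and $d/\langle d,d_0\rangle\in\mathbb B(d_0,1/M)$. □

## 3. Necessary optimality conditions

Let $\Omega$ be the feasible set of $(MPEC)$ and let $\bar x\in\Omega$. Put $I(\bar x)=\{i:g_i(\bar x)=0\}$ and

$$
A=\{i:G_i(\bar x)=0<H_i(\bar x)\},\quad B=\{i:G_i(\bar x)=0=H_i(\bar x)\},\quad D=\{i:G_i(\bar x)>0=H_i(\bar x)\}.
$$

Let $P(B)$ be the set of partitions $(B_1,B_2)$ of $B$, with empty parts allowed. Each partition defines a *branch*

$$
\Omega(B_1,B_2)=\{x\in\Omega:\ G_i(x)=0\ (i\in A\cup B_2),\ \ H_i(x)=0\ (i\in D\cup B_1)\}.
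$$

By lower semicontinuity, $H_i$ $(i\in A)$ and $G_i$ $(i\in D)$ are positive near $\bar x$. Hence $\Omega$ coincides near $\bar x$ with the union of its branches.

Let $\Phi(B_1,B_2)$ be the list of functions

$$
\begin{gathered}
g_i\ (i\in I(\bar x)),\qquad \pm h_j\ (1\le j\le p),\qquad -G_i\ (i\in A\cup B),\qquad -H_i\ (i\in D\cup B),\\
G_i\ (i\in A\cup B_2),\qquad H_i\ (i\in D\cup B_1).
\end{gathered}
$$

They vanish at $\bar x$ and are nonpositive on the branch. The following assumptions are those of [8].

**Assumption 3.1.** A compact directional upper semi-regular convexificator $\partial^{us}_{\mathcal D}f(\bar x)$ is given. Its support function is denoted by $\sigma$.

**Assumption 3.2.** A directional upper convexificator $\partial^u_{\mathcal D}\varphi(\bar x)$ is given for each $\varphi\in\Phi(B_1,B_2)$.

We set

$$
\Xi=\Xi(B_1,B_2)=N_{\mathcal D}(0)\ \cup\bigcup_{\varphi\in\Phi(B_1,B_2)}\operatorname{conv}\partial^u_{\mathcal D}\varphi(\bar x).
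$$

**Definition 3.3.** The point $\bar x$ is *stationary for $(B_1,B_2)$* if there are $\lambda_\varphi\ge0$ such that

$$
0\in\operatorname{conv}\partial^{us}_{\mathcal D}f(\bar x)+\sum_{\varphi\in\Phi(B_1,B_2)}\lambda_\varphi\operatorname{conv}\partial^u_{\mathcal D}\varphi(\bar x)+N_{\mathcal D}(0).
$$

This means that $0\in\operatorname{conv}\partial^{us}_{\mathcal D}f(\bar x)+\operatorname{pos}\Xi$. Giving zero multipliers to the functions absent from the list, we see that such a point is generalized alternatively stationary in the sense of [8], Definition 3.6. Conversely, every generalized alternatively stationary point is stationary for some partition. If $\operatorname{pos}\Xi$ is closed, Lemma 2.2 gives

$$
\bar x\text{ is stationary for }(B_1,B_2)\iff\sigma\ge0\text{ on }\Xi^-. \tag{3}
$$

The Abadie regularity condition of [8] consists of $\Xi^-\ne\{0\}$ and

$$
\Xi^-\subseteq T(\Omega,\bar x)\cap\mathcal D. \tag{4}
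$$

Theorem 3.9 of [8] asserts that a local solution is generalized alternatively stationary if this condition holds, $\operatorname{pos}\Xi$ is closed, and $\Omega$ is locally star-shaped at $\bar x$. Its proof uses the identity

$$
T(\Omega,\bar x)\cap\mathcal D=\operatorname{cl}\big(W(\Omega,\bar x)\cap\mathcal D\big). \tag{5}
$$

Star-shapedness gives (5) when $\mathcal D=\mathbb R^n$. In general, both (5) and the assertion can fail.

**Example 3.4.** In $\mathbb R^3$, take $g(x)=x_1^2-x_2$, $h=0$ and $G(x)=H(x)=x_3$. Let $f(x)=x_1$ if $x_2\le0$, and $f(x)=x_1+1$ if $x_2>0$. This function is lower semicontinuous. The set $\Omega=\{x_2\ge x_1^2,\ x_3=0\}$ is convex, and $\bar x=0$ is a local solution.

The cone of continuity directions is $\mathcal D=\{d_2\le0\}$. Take $\partial^{us}_{\mathcal D}f(0)=\{(1,0,0)\}$, and gradients for the constraints. For both partitions,

$$
\operatorname{pos}\Xi=\{0\}\times\mathbb R^2,\qquad\Xi^-=\mathbb R\times\{(0,0)\}=T(\Omega,0)\cap\mathcal D .
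$$

All hypotheses of [8], Theorem 3.9 hold, but $0\notin(1,0,0)+\operatorname{pos}\Xi$.

We now replace single feasible rays by relatively open families of directions. The essential point in the next definition is that $v_k$ is allowed to vary.

**Definition 3.5.** A set $O\subseteq\mathcal D$ is *accessible* if it is a relatively open subset of some closed cone $Z$ and, for every $d\in O$, there are $t_k\downarrow0$, $u_k\to d$ and $v_k\to d$ such that

$$
\bar x+t_ku_k\in\Omega,\qquad v_k\in Z,\qquad\limsup_{k\to\infty}\frac{f(\bar x+t_ku_k)-f(\bar x+t_kv_k)}{t_k}\le0. \tag{6}
$$

We denote by $\mathcal R$ the closure of the union of all accessible sets.

**Proposition 3.6.** *If $\bar x$ is a local solution of $(MPEC)$ and Assumption 3.1 holds, then $\sigma\ge0$ on $\mathcal R$.*

*Proof.* Since $\sigma$ is continuous, it suffices to consider one accessible set $O\subseteq Z$. Suppose that $O\cap\{\sigma<0\}$ is nonempty. This set is relatively open in $Z$, and $f^+(\bar x,\cdot)<0$ on it because $O\subseteq\mathcal D$. Lemma 2.6 provides $c>0$ and a nonempty relatively open set $O'\subseteq O$ satisfying (2).

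Choose $d\in O'$ and sequences as in (6). For large $k$ we have $v_k\in O'$ and $t_k\le c$, so

$$
f(\bar x+t_kv_k)\le f(\bar x)-ct_k\le f(\bar x+t_ku_k)-ct_k .
$$

The second inequality is local optimality. This contradicts (6). □

For $\nu>1$, we say that $f$ satisfies $(H_\nu)$ if for every $\varepsilon>0$ there is $\delta>0$ such that

$$
|f(x)-f(y)|\le\varepsilon\|x-y\|^{1/\nu}\qquad\forall x,y\in(\bar x+\mathcal D)\cap\mathbb B(\bar x,\delta).
$$

This condition says nothing about $f$ outside $\bar x+\mathcal D$, so $f$ may still be discontinuous at $\bar x$.

**Theorem 3.7.** *Let $\bar x$ be a local solution of $(MPEC)$. Let Assumptions 3.1 and 3.2 hold for a partition $(B_1,B_2)$, and let $\operatorname{pos}\Xi$ be closed. If $\Xi^-\subseteq\mathcal R$, then $\bar x$ is stationary for $(B_1,B_2)$. This inclusion holds in each of the following cases.*

*(i) $\Xi^-\subseteq\operatorname{cl}(W(\Omega,\bar x)\cap\mathcal D)$.*

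*(ii) There is a closed cone $Z$ such that*

$$
\Xi^-\subseteq Z\subseteq\mathcal D\cap T\big(\Omega\cap(\bar x+Z),\bar x\big).
$$

*(iii) The function $f$ satisfies $(H_\nu)$ for some $\nu>1$, and there are a closed cone $Z$, a set $S\subseteq\Omega\cap(\bar x+\mathcal D)$ containing $\bar x$, and $M>0$ such that*

$$
\Xi^-\subseteq Z\subseteq\mathcal D\cap T(S,\bar x),\qquad\operatorname{dist}(x-\bar x,Z)\le M\|x-\bar x\|^\nu\ \text{ for }x\in S\text{ near }\bar x .
$$

*Proof.* The first assertion follows from Proposition 3.6 and (3).

In case (i), let $w\in W(\Omega,\bar x)\cap\mathcal D$. The ray $O=Z=\mathbb R_+w$ is accessible, with constant sequences $u_k=v_k$. Hence $\operatorname{cl}(W(\Omega,\bar x)\cap\mathcal D)\subseteq\mathcal R$.

In case (ii), the set $O=Z$ is accessible with $u_k=v_k$.

In case (iii), we again show that $O=Z$ is accessible. For $d\in Z$, choose $t_k\downarrow0$ and $u_k\to d$ with $\bar x+t_ku_k\in S$. Let $v_k$ be a point of $Z$ nearest to $u_k$. Since $Z$ is a cone,

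$$
\|t_ku_k-t_kv_k\|\le Mt_k^\nu\|u_k\|^\nu
$$

for large $k$. In particular $v_k\to d$. Both $u_k$ and $v_k$ belong to $\mathcal D$, so $(H_\nu)$ gives $f(\bar x+t_ku_k)-f(\bar x+t_kv_k)=o(t_k)$. □

**Remark 3.8.** Conditions (4) and (5) imply (i). Thus Theorem 3.7 contains Theorem 3.9 of [8] once (5) is added to its hypotheses. If $f$ is Lipschitz near $\bar x$, every ray in $T(\Omega,\bar x)\cap\mathcal D$ is accessible with $v_k=d$. Condition (4) then suffices, as in [1].

For affine equilibrium constraints, the next corollary gives conditions under which star-shapedness can simply be deleted. The functions $f$ and $g$ need only be lower semicontinuous.

**Corollary 3.9.** *Let $\bar x$ be a local solution, let Assumptions 3.1, 3.2 and condition (4) hold, and let $\operatorname{pos}\Xi$ be closed. Suppose that $h,G,H$ are affine. Let $E$ be the common kernel of the linear parts of $h$, $G_i$ $(i\in A\cup B_2)$ and $H_i$ $(i\in D\cup B_1)$. Suppose that $\Xi^-$ spans $E$, and that no linear part of $G_i$ $(i\in B_1)$ or $H_i$ $(i\in B_2)$ vanishes identically on $E$. Then $\bar x$ is stationary for $(B_1,B_2)$.*

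*Proof.* Let $O$ be the set of points in the relative interior of $\Xi^-$ at which the linear parts of $G_i$ $(i\in B_1)$ and $H_i$ $(i\in B_2)$ are all nonzero. It is open in $Z=E$, dense in $\Xi^-$, and contained in $\mathcal D$.

For $d\in O$, condition (4) gives feasible points $x_k=\bar x+t_ku_k$ with $t_k\downarrow0$ and $u_k\to d$. For large $k$, we have $G_i(x_k)\ne0$ on $D\cup B_1$ and $H_i(x_k)\neq0$ on $A\cup B_2$. Complementarity forces $x_k\in\Omega(B_1,B_2)$, so $u_k\in E$. Thus $O$ is accessible with $v_k=u_k$, and Theorem 3.7 applies. □

When $\mathcal D$ is closed, as in [7], one cannot go beyond case (ii) without restricting the objective.

**Proposition 3.10.** *Let Assumption 3.2 hold and let $\mathcal D$ be closed. If condition (ii) of Theorem 3.7 fails, there is a lower semicontinuous objective, continuous at $\bar x$ and satisfying Assumption 3.1, for which $\bar x$ is a solution that is not stationary for $(B_1,B_2)$.*

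*Proof.* Take $\bar x=0$. Call a closed cone $F$ *isolating* if $0$ is an isolated point of $\Omega\cap F$. Call a set *negligible* if countably many isolating cones cover it. Let $Z$ consist of $0$ and of all $d$ such that $\mathcal D\cap V$ is non-negligible for every neighborhood $V$ of $d$. Then $Z$ is a closed cone contained in $\mathcal D$. By the Lindelöf property, $\mathcal D\setminus Z$ is negligible.

We claim that $Z\subseteq T(\Omega\cap Z,0)$. If $d\in Z$ is not in this tangent cone, there is a closed ball $V$ centered at $d$, with $0\notin V$, such that $Z\cap\mathbb R_+V$ is isolating. Then $\mathcal D\cap V\subseteq(\mathcal D\setminus Z)\cup(Z\cap\mathbb R_+V)$ is negligible, which contradicts $d\in Z$.

Since (ii) fails, there is a unit vector $d_0\in\Xi^-\setminus Z$. Choose a neighborhood $V$ of $d_0$ and isolating cones $F_j$ covering $\mathcal D\cap V$. Choose $\delta_j\downarrow0$ such that $Y_j=\{y\in F_j:\|y\|\le\delta_j\}$ meets $\Omega$ only at $0$. The set $Y=\bigcup_jY_j$ is closed. With $s$ from Lemma 2.7, define

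$$
f=s\ \text{ on }Y,\qquad f=\max\{s,0\}\ \text{ outside }Y .
$$

This function is lower semicontinuous and continuous at $0$, and $f\ge0=f(0)$ on $\Omega$.

Let $d\in\mathcal D$. Either $s(d)\ge0$, or $d$ belongs to some $F_j$. In both cases $f(td)=ts(d)$ for small $t>0$. Hence Assumption 3.1 holds with $\sigma=s$. Since $s(d_0)<0$ and $d_0\in\Xi^-$, Lemma 2.2 excludes stationarity. □

**Example 3.11.** In $\mathbb R^3$, let

$$
\Omega=\{0\}\cup\{k^{-1}(\cos k,\sin k,0):k\ge1\},
$$

described by $g=\operatorname{dist}(\cdot,\Omega)^2$, $h=0$ and $G=H=x_3$. Take $\bar x=0$, $\mathcal D=\{d_1\ge0\}$, and gradients for the constraints. Then $\Xi^-=\{d_1\ge0,\ d_3=0\}$.

Each ray contains at most one nonzero feasible point. Thus $W(\Omega,0)=\{0\}$, the set $\Omega$ is not locally star-shaped, and (i) fails. However, every tail of the sequence $(\cos k,\sin k)$ is dense in the circle, so (ii) holds with $Z=\Xi^-$. Theorem 3.7 therefore applies to every lower semicontinuous objective that satisfies Assumption 3.1 and has a local solution at $0$.

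Lower semicontinuity is essential here. The function equal to $0$ on $\Omega$ and to $x_2$ elsewhere is minimized over $\Omega$ at $0$ and has the semi-regular convexificator $\{(0,1,0)\}$. For this function, $0$ is not stationary.

## 4. Sharp exponents for curved constraints

We now deduce case (iii) of Theorem 3.7 from an Abadie condition. Fix a nonempty family of partitions $\mathcal Q\subseteq P(B)$ and a number $\nu>1$.

**Assumption 4.1.** The cone $\mathcal D$ is convex and polyhedral. For each partition in $\mathcal Q$, Assumption 3.2 holds with finite sets. There is $M>0$ such that, for all functions $\varphi$ concerned and all $\xi\in\partial^u_{\mathcal D}\varphi(\bar x)$,

$$
\varphi(x)\ge\langle\xi,x-\bar x\rangle-M\|x-\bar x\|^\nu\qquad\text{for }x\in\bar x+\mathcal D\text{ near }\bar x. \tag{7}
$$

Constraints of class $C^{1,\beta}$, $0<\beta\le1$, satisfy (7) with their gradients and $\nu=1+\beta$. So does a constraint $g_i$ that is a maximum of finitely many such functions, with the active gradients. Condition (7) itself requires no continuity away from $\bar x$.

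The Abadie condition for $\mathcal Q$ is

$$
\bigcup_{(B_1,B_2)\in\mathcal Q}\Xi(B_1,B_2)^-\ \subseteq\ T\Big((\bar x+\mathcal D)\cap\bigcup_{(B_1,B_2)\in\mathcal Q}\Omega(B_1,B_2),\ \bar x\Big). \tag{8}
$$

For $\mathcal D=\mathbb R^n$ and $\mathcal Q=P(B)$, it says that (4) holds for every partition. With gradients as convexificators, this is the usual MPEC Abadie condition.

**Theorem 4.2.** *Let $\bar x$ be a local solution of $(MPEC)$, and let Assumptions 3.1, 4.1 and condition (8) hold. Suppose that $f$ satisfies $(H_\nu)$, which is the case if either*

- *$f$ is Hölder continuous on $\bar x+\mathcal D$ near $\bar x$, with exponent $\alpha>1/\nu$, or*
- *$f$ is continuous and of class $W^{1,q}$ near $\bar x$, with $n\nu/(\nu-1)\le q<\infty$.*

*Then $\bar x$ is stationary for every partition in $\mathcal Q$.*

*Suppose moreover that $\mathcal Q=P(B)$, and that the convexificators of $\pm G_i$ and $\pm H_i$ are singletons $\{\pm a_i\}$ and $\{\pm b_i\}$. Then $\bar x$ is M-stationary: there are $\lambda^g,\lambda^h,\mu^h\ge0$ and real numbers $\gamma_i,\eta_i$ satisfying (1) such that*

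$$
\begin{aligned}
\sum_{i\in A\cup B}\gamma_ia_i+\sum_{i\in D\cup B}\eta_ib_i\ \in\ &\operatorname{conv}\partial^{us}_{\mathcal D}f(\bar x)+\sum_{i\in I(\bar x)}\lambda_i^g\operatorname{conv}\partial^u_{\mathcal D}g_i(\bar x)+N_{\mathcal D}(0)\\
&+\sum_{j=1}^p\Big(\mu_j^h\operatorname{conv}\partial^u_{\mathcal D}h_j(\bar x)+\lambda_j^h\operatorname{conv}\partial^u_{\mathcal D}(-h_j)(\bar x)\Big).
\end{aligned} \tag{9}
$$

*Proof.* Hölder continuity with $\alpha>1/\nu$ clearly implies $(H_\nu)$. In the Sobolev case, take distinct $x,y\in\mathbb B(\bar x,\delta)$ and apply Lemma 2.4 on $\mathbb B(x,2\|x-y\|)$. This gives

$$
|f(x)-f(y)|\le2c(n,q)\,\|x-y\|^{1-n/q}\,\|\nabla f\|_{L^q(\mathbb B(\bar x,5\delta))}.
$$

Here $1-n/q\ge1/\nu$, and the last factor tends to zero with $\delta$. So $(H_\nu)$ holds.

Let $Z$ be the left-hand side of (8), and let $S$ be the set whose tangent cone appears on the right. The cone $Z$ is closed, and $Z\subseteq\mathcal D^{--}=\mathcal D$.

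Fix a partition in $\mathcal Q$. Let $X$ be a finite set consisting of the elements of its constraint convexificators and of generators of $\mathcal D^-$. Then $\operatorname{pos}\Xi=\operatorname{pos}X$ is closed and $\Xi^-=X^-$. Let $x\in\Omega(B_1,B_2)\cap(\bar x+\mathcal D)$ be near $\bar x$. All functions in $\Phi(B_1,B_2)$ are nonpositive at $x$. By (7) and $x-\bar x\in\mathcal D$,

$$
\langle\xi,x-\bar x\rangle\le M\|x-\bar x\|^\nu\qquad\forall\xi\in X .
$$

Lemma 2.3 yields $\operatorname{dist}(x-\bar x,Z)\le\kappa M\|x-\bar x\|^\nu$. Since $\mathcal Q$ is finite, an estimate of this form holds for all $x\in S$ near $\bar x$. Theorem 3.7(iii) now applies to each partition in $\mathcal Q$.

For the last assertion, fix a partition. Let $\gamma_i$ be the multiplier of $-G_i$ minus that of $G_i$, an absent multiplier being zero, and define $\eta_i$ likewise from $H_i$. We obtain a solution of (9) with $\gamma_i\ge0$ on $B_1$ and $\eta_i\ge0$ on $B_2$. The solutions of (9) with $\lambda^g,\lambda^h,\mu^h\ge0$ form a convex set. By Lemma 2.5, one of them satisfies (1). □

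**Remark 4.3.** The hypotheses do not make the Dini estimates uniform in the direction. The function

$$
f(x)=\Big(\max\big\{0,\ |x_1|^{6/5}-\big|x_2-2|x_1|^{6/5}\big|\big\}\Big)^{2/3},\qquad x\in\mathbb R^2,
$$

is locally Hölder continuous with exponent $2/3$, and it vanishes on an initial part of every ray from $0$. It thus satisfies $(H_2)$ and Assumption 3.1 with the convexificator $\{0\}$. Yet $f(t,2t^{6/5})/t\to+\infty$ as $t\downarrow0$.

The next example shows that both exponents in Theorem 4.2 are sharp, for every $n\ge2$ and $\nu>1$.

**Example 4.4.** Write $x=(x',x_n)$. Let $(w_j)$ be unit vectors in $\mathbb R^{n-1}$ having every unit vector as a cluster point. For $j\ge1$, put

$$
t_j=4^{-j},\qquad x^j=(t_jw_j,\,t_j^\nu),\qquad\rho_j=t_j^\nu/2 .
$$

Let $g\ge0$ be a $C^\infty$ function whose zero set is the closed set $\Omega=\{0\}\cup\{x^j:j\ge1\}$. Take $h=0$ and $G(x)=H(x)=x_n-\|x'\|^\nu$. The feasible set is $\Omega$.

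Take $\bar x=0$, $\mathcal D=\mathbb R^n$, and gradients for the constraints. Assumption 4.1 holds. Both branches equal $\Omega$, and for both of them $\Xi^-=\{d_n=0\}=T(\Omega,0)$. Hence (8) holds for every $\mathcal Q$. Define

$$
f(x)=x_1+\sum_{j\ge1}t_j\max\Big\{0,\ 1-\frac{\|x-x^j\|}{\rho_j}\Big\}.
$$

Since $f(x^j)\ge0=f(0)$, the origin is a solution.

On $\mathbb B(x^j,\rho_j)$ we have $t_j/2\le\|x'\|\le3t_j/2$ and $0<x_n/\|x\|\le3t_j^{\nu-1}$. These balls are therefore disjoint, and every ray from $0$ meets only finitely many of them. It follows that $\{(1,0,\dots,0)\}$ is a semi-regular convexificator of $f$. All constraint gradients at $0$ are multiples of $(0,\dots,0,1)$, so no multipliers exist, whatever their signs.

Each term of the sum is Hölder continuous with exponent $1/\nu$ and constant $2^{1/\nu}$. The sum equals the supremum of its terms, so $f$ is locally Hölder continuous with exponent $1/\nu$. The $q$-th powers of the $L^q$ norms of the gradients of the terms add up to a constant times $\sum_jt_j^{\,n\nu-q(\nu-1)}$. Hence $f\in W^{1,q}_{\rm loc}$ for all $1\le q<n\nu/(\nu-1)$.

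**Remark 4.5.** For a single partition, (8) uses the tangent cone of the branch, and (4) cannot replace it. In $\mathbb R^2$, put $t_j=4^{-j}$, $x^j=(t_j,t_j/j)$ and $\rho_j=t_j/(2j)$. Take $G=x_2$, $H=0$, $h=0$, $g_1=-x_1$, and a smooth $g_2\ge0$ with zero set $\{0\}\cup\{x^j:j\ge1\}$. For $B_2=\{1\}$ and $\mathcal D=\mathbb R^2$, we have $\Xi^-=\mathbb R_+\times\{0\}=T(\Omega,0)$.

Define $f$ as in Example 4.4, with $-x_1$ in place of $x_1$. It is locally Hölder continuous with every exponent $\alpha<1$, because $t_j\rho_j^{-\alpha}$ is bounded. As before, $0$ is a solution and $\{(-1,0)\}$ is a semi-regular convexificator. The origin is not stationary for either partition.

The feasible set in Example 4.4 is very sparse. On a branch satisfying the Mangasarian–Fromovitz condition, a smaller Sobolev exponent is enough.

From now on, let $\mathcal D=\mathbb R^n$, let the constraints be $C^2$ near $\bar x$, and take their gradients as convexificators. Fix $(B_1,B_2)$ and collect the equations of the branch in the map

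$$
e=\big(h,\ (G_i)_{i\in A\cup B_2},\ (H_i)_{i\in D\cup B_1}\big):\mathbb R^n\to\mathbb R^r,\qquad r=p+l .
$$

Put $E=\ker e'(\bar x)$. Let $O$ be the set of $d\in E$ such that

$$
\langle\nabla g_i(\bar x),d\rangle<0\ (i\in I(\bar x)),\quad\langle\nabla G_i(\bar x),d\rangle>0\ (i\in B_1),\quad\langle\nabla H_i(\bar x),d\rangle>0\ (i\in B_2).
$$

The branch satisfies the Mangasarian–Fromovitz condition if $e'(\bar x)$ is surjective and $O\ne\emptyset$. In that case, $O$ is open in $E$ and dense in $\Xi^-$.

**Theorem 4.6.** *In this $C^2$ setting, suppose that the branch $(B_1,B_2)$ satisfies the Mangasarian–Fromovitz condition at $\bar x$.*

*(a) Let $\bar x$ be a local solution and let Assumption 3.1 hold. If $f$ is continuous and of class $W^{1,q}$ near $\bar x$ with $n+r\le q<\infty$, then $\bar x$ is stationary for $(B_1,B_2)$.*

*(b) Suppose that $e''(\bar x)(d,d)\ne0$ for some $d\in\Xi^-$. Then there is an objective satisfying Assumption 3.1 for which $\bar x$ is a local solution that is not stationary for $(B_1,B_2)$. Near $\bar x$, this objective is Hölder continuous with exponent $1/2$ and of class $W^{1,q}$ for all $1\le q<n+r$.*

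*Proof.* Take $\bar x=0$. The cone $\operatorname{pos}\Xi$ is finitely generated, so (3) applies. Below, $c_i$ and $C_i$ denote positive constants independent of $t$ and $x$.

(a) Suppose that $\sigma$ is negative somewhere on $\Xi^-$. Then $O\cap\{\sigma<0\}$ is nonempty and open in $E$, and $\dim E=n-r\ge1$. By Lemma 2.6, there are $c>0$ and a closed ball $K$ of $E$, of positive radius and contained in $O$, such that

$$
f(td)\le f(0)-ct\qquad\forall d\in K,\ \forall t\in(0,c].
$$

The implicit function theorem gives a $C^2$ map $\psi$, from a neighborhood of $0$ in $E$ to $E^\perp$, with

$$
e(y+\psi(y))=0,\qquad\psi(0)=0,\qquad\psi'(0)=0 .
$$

Thus $\|\psi(td)\|<\rho:=C_1t^2$ for $d\in K$ and small $t$. The strict inequalities defining $O$ hold uniformly on the compact set $K$, and inactive constraints remain inactive near $0$. Hence $td+\psi(td)\in\Omega$ for all $d\in K$ and all small $t$. Local optimality gives

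$$
f(y+\psi(y))-f(y)\ge ct\qquad\forall y\in tK .
$$

Since $q>n$, Lemma 2.4 on $\mathbb B(y,\rho)$ yields

$$
\int_{\mathbb B(y,\rho)}\|\nabla f\|^q\ \ge\ c_1t^q\rho^{\,n-q}=c_2t^{2n-q}\qquad\forall y\in tK .
$$

For small $t$, a cubic grid of mesh $2\rho$ in $E$ has at least $c_3t^{-(n-r)}$ points in $tK$. The open balls of radius $\rho$ around these points are disjoint and lie in $\mathbb B(0,C_2t)$. Summing over them,

$$
\int_{\mathbb B(0,C_2t)}\|\nabla f\|^q\ \ge\ c_2c_3\,t^{\,n+r-q}\ \ge\ c_2c_3 .
$$

The left-hand side tends to zero with $t$, which is a contradiction. Hence $\sigma\ge0$ on $\Xi^-$, and (3) proves (a).

(b) Since $O$ is dense in $\Xi^-$, there is a unit vector $d_0\in O$ with $e''(0)(d_0,d_0)\neq0$. Choose $\varepsilon>0$ and a closed ball $V$ of $\mathbb R^n$ centered at $d_0$, with $0\notin V$, such that all $d\in V$ satisfy

$$
\|e''(0)(d,d)\|\ge4\varepsilon\|d\|^2,\qquad\langle\nabla G_i(0),d\rangle>0\ (i\in B_1),\qquad\langle\nabla H_i(0),d\rangle>0\ (i\in B_2).
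$$

Let $s$ be given by Lemma 2.7. Near $0$, define

$$
f(0)=0,\qquad f(x)=\max\Big\{s(x),\ -\frac{\|e(x)\|}{\|x\|}\Big\}\quad(x\ne0),
$$

and extend $f$ to $\mathbb R^n$ with a smooth cutoff. Near $0$ we have $s\le f\le\max\{s,0\}$.

*Optimality.* Let $x\in\Omega$ be near $0$. If $s(x)\ge0$, then $f(x)\ge0$. Otherwise $x\in(0,\infty)V$, so $G_i(x)>0$ on $D\cup B_1$ and $H_i(x)>0$ on $A\cup B_2$. Feasibility then gives $e(x)=0$, and $f(x)=0$.

*The convexificator.* We show that, for each $d$, $f(td)=ts(d)$ for small $t>0$. This is clear if $s(d)\ge0$. If $s(d)<0$, then $\|e(td)\|\ge\varepsilon t^2\|d\|^2$ for small $t$. This follows from the first-order expansion when $e'(0)d\ne0$, and from the second-order expansion and the choice of $V$ otherwise. Hence

$$
-\frac{\|e(td)\|}{\|td\|}\le-\varepsilon t\|d\|\le s(td).
$$

So Assumption 3.1 holds with $\sigma=s$. Since $s(d_0)<0$, stationarity fails by (3).

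*Hölder regularity.* Near $0$, the function $f$ is locally Lipschitz away from $0$, with

$$
|f(x)|\le C_3\|x\|,\qquad\|\nabla f(x)\|\le C_3/\|x\|\ \text{ a.e.} \tag{10}
$$

Let $x,y$ be near $0$ with $\|y\|\le\|x\|\le1/2$. If $\|x-y\|\ge\|x\|^2$, the first bound gives $|f(x)-f(y)|\le2C_3\|x-y\|^{1/2}$. Otherwise, the segment $[x,y]$ stays at distance at least $\|x\|/2$ from $0$, and the second bound gives

$$
|f(x)-f(y)|\le2C_3\frac{\|x-y\|}{\|x\|}\le2C_3\|x-y\|^{1/2}.
$$

*Sobolev regularity.* Near $0$, we have $f=s$ outside the relatively closed set $N=\{x:\|e(x)\|\le\varepsilon\|x\|^2\}$. Let $\pi_E$ be the orthogonal projection onto $E$. The map $x\mapsto(\pi_Ex,e(x))$ is a local diffeomorphism at $0$. Therefore $N\cap\mathbb B(0,t)$ has measure at most $C_4t^{n-r}t^{2r}=C_4t^{n+r}$.

Using (10) on dyadic annuli, the integral of $\|\nabla f\|^q$ over $N$ near $0$ is bounded by a constant times $\sum_j2^{-j(n+r-q)}$. This is finite for $q<n+r$. Since $f$ is continuous, and locally Lipschitz off one point, it is of class $W^{1,q}$ near $0$. □

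The feasible points $td+\psi(td)$ in part (a) can be constructed for every $d\in O$. So the Mangasarian–Fromovitz condition implies (8) for the single partition $(B_1,B_2)$, and Theorem 4.2 applies with $\nu=2$. For every branch as in part (b), the multiplier rule of that branch therefore holds for all $\alpha$-Hölder objectives satisfying Assumption 3.1 exactly when $\alpha>1/2$. It holds for all continuous $W^{1,q}$ objectives satisfying Assumption 3.1 exactly when $q\ge n+p+l$.

## 5. Conclusion

Lower semicontinuity makes the estimates given by a semi-regular convexificator uniform on some relatively open set of directions. This allowed us to replace the local star-shapedness assumed in [8] by conditions that admit curved and even discrete feasible sets.

For $C^2$ constraints and an objective with a compact upper semi-regular convexificator, the sharp requirements under the MPEC Abadie condition are $\alpha>1/2$ on the Hölder scale and $q\ge2n$ on the Sobolev scale. On a branch satisfying the Mangasarian–Fromovitz condition, $q\ge n+p+l$ suffices, and this is exact whenever the equations of the branch have a nonzero second derivative in a linearized direction.

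Compactness of the convexificator of the objective is assumed throughout. Closedness of $\operatorname{pos}\Xi$ remains a hypothesis for general constraints and is automatic in Section 4.
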